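# A Sharp Mean-Staleness Threshold for Gradient Calibration in Non-Convex Semi-Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Semi-asynchronous federated learning (FL) with gradient calibration updates the global model with the latest cached gradient of every client. Existing guarantees for this update either depend on the stalest client or assume bounded gradients or similar data. This work determines how much staleness the update tolerates, for $\beta$-smooth non-convex losses and one local step per upload. We define the staleness load of a round as $\beta$ times the learning rate accumulated since a cached gradient was computed, averaged over the clients. With exact gradients, every load up to $1/2$ is safe, and the critical load for $N$ clients is $1/2+(2\pi^2+o(1))/\ln^2N$ as $N\to\infty$. The matching example is one-dimensional. Its global loss tends to infinity although a $1-o(1)$ fraction of the clients uploads in every round. A learning-rate rule that caps the load attains squared gradient norm at most $16\beta\Delta(1+\tau_{\rm avg})/T$ with exact gradients on every schedule. Here $\Delta$ is the initial loss gap and $\tau_{\rm avg}$ is the staleness averaged over the clients and the $T$ rounds. We also give a bound for stochastic gradients when the schedule is independent of the mini-batches.**

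***Index Terms*—Federated learning, gradient calibration, lower bound, semi-asynchronous update, staleness**

## I. Introduction

Federated learning (FL) over wireless networks faces two obstacles. 1) *Device Heterogeneity*: Clients compute and transmit at different speeds, so waiting for all of them is slow. 2) *Data Heterogeneity*: Clients hold different data, so using only the fast ones biases the model.

The adaptive semi-asynchronous FL (ASAFL) scheme of Chen, Yi, Shin, and Nallanathan [1] addresses both. Its server waits for $K_t$ uploads in round $t$ and calibrates the update with the cached gradients of all other clients. Theorem 1 of [1] measures the resulting error by the mean squared staleness of each round. Its constants, however, contain a uniform gradient bound $G$ and a dissimilarity bound $\Gamma$, and the bound does not vanish even with exact gradients. This raises the question of which average of the staleness suffices for convergence without $G$ and $\Gamma$, and at what learning rate.

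With one local step, gradient calibration is the incremental aggregated gradient method [2]. Its standard analyses depend on the largest staleness $\tau_{\max}$ [3]–[6]. For $\beta$-smooth non-convex losses, [5] allows constant learning rates below $1/(\beta(\tau_{\max}+1/2))$. The closest work to ours is Wu *et al.* [7], which allows varying rates provided that the rate accumulated since the *oldest* cached gradient is at most $h/\beta$ for some $h<1$. Ringleader ASGD [8] keeps $\tau_{\max}$ small by buffering the gradients of fast clients. The non-convex bound in [9] has the mean of per-client delay bounds in its leading term, but it needs similar data and also involves the largest bound.

For asynchronous SGD without a cache, the maximum delay has been replaced by the average delay, the number of workers, or a quantile of the delays [10]–[15]. These results do not cover the reuse of cached gradients. Weighted sums of delay bounds also appear in stability criteria for scalar delay equations [16]. Table I compares the results for cached gradients.

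TABLE I
GUARANTEES FOR AGGREGATION WITH CACHED GRADIENTS

| Works | Staleness statistic | Free of gradient and similarity bounds | Several local steps |
|---|---|---|---|
| [3]–[6] | maximum over clients and rounds | ✓ | ✗ |
| [7] | maximum over clients, per round | ✓ | ✗ |
| [9] | mean and maximum of per-client bounds | ✗ | ✓ |
| [1] | mean square over clients, per round | ✗ | ✓ |
| This work | mean over clients, per round | ✓ | ✗ |

Our contributions, all for smooth losses and one local step, are the following.

- We show that the maximum over clients in [7] can be replaced by the mean if the budget $1/\beta$ is halved. With exact gradients, this gives the rate $\mathcal O(\beta\Delta(1+\tau_{\rm avg})/T)$ on every schedule, which can improve on [7] by a factor of order $N$. We extend the bound to stochastic gradients for schedules that are independent of the mini-batches.
- We prove that the halving is necessary. With exact gradients, the critical budget is $\beta^{-1}(1/2+(2\pi^2+o(1))/\ln^2N)$. The Polyak–Łojasiewicz (PL) inequality for the global loss does not change this expansion, and no staleness moment of order below one can replace the mean.
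- With exact gradients and mean staleness at most $\bar\tau$ in each round, we show that the best constant learning rate has worst-case cumulative squared gradient $(4+o(1))\beta\bar\tau\Delta$ as $\bar\tau\to\infty$.

The upper bounds rest on the Hardy–Littlewood maximal inequality [17], [18]. Corrections of order $1/\ln^2N$ are classical for finite sections of Hardy's inequality [19]. The new step is to show that a semi-asynchronous run can realize the extremal behaviour, down to this correction. As in [20], the example prescribes a trajectory first and then fits the losses to it. The stochastic proof uses virtual iterates [21].

Section II gives the model, Section III the upper bounds, and Section IV the lower bounds. Section V works through an example, and Section VI concludes.

## II. System Model and Learning Mechanism

An edge server and $N$ clients minimize $\mathcal L(\mathbf x)=\frac1N\sum_{n=1}^N\mathcal L_n(\mathbf x)$ over $\mathbb R^d$.

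### A. Semi-Asynchronous FL with Gradient Calibration

We use the protocol of [1] with one local step. In round $0$, every client uploads its gradient at $\mathbf x_0$. In round $t$, a set of $K_t$ clients uploads, and $K_t$ is called the synchronous degree. The server refreshes their cache entries, moves along the average of the cache, and returns $\mathbf x_{t+1}$ to these clients. Their next gradients are computed at $\mathbf x_{t+1}$.

Let $\mathbf x_{t-\tau_{n,t}}$ be the model at which the cached gradient of client $n$ was computed. With exact gradients and learning rates $\eta_t\ge0$, the update is

$$\mathbf x_{t+1}=\mathbf x_t-\eta_t\mathbf d_t,\qquad \mathbf d_t=\frac1N\sum_{n=1}^N\nabla\mathcal L_n(\mathbf x_{t-\tau_{n,t}}).\tag{1}$$

Our upper bounds hold for arbitrary integers $0\le\tau_{n,t}\le t$. Our lower bounds use only schedules generated by the protocol.

### B. Staleness Model

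Let $\bar\tau_t=\frac1N\sum_n\tau_{n,t}$ and $\tau_{\rm avg}=\frac1T\sum_{t<T}\bar\tau_t$. Define

$$H_t=\sum_{s<t}\eta_s,\qquad \ell_{n,t}=\sum_{s=t-\tau_{n,t}}^{t}\eta_s .$$

Let $\beta$ be the smoothness constant of the losses. A run has *staleness load* at most $b>0$ if

$$\frac\beta N\sum_{n=1}^N\ell_{n,t}\le b\quad\text{in every round with }\eta_t>0.\tag{2}$$

For a constant rate $\eta$, this reads $\eta\beta(1+\bar\tau_t)\le b$. The server can enforce (2) online, with one scalar stamp per cached gradient, by choosing

$$\eta_t=\max\Big\{0,\ \frac b\beta-\frac1N\sum_{n=1}^N\big(H_t-H_{t-\tau_{n,t}}\big)\Big\}.\tag{3}$$

This is the rule of [7] with the maximum over clients replaced by the mean.

### C. Problem Formulation

Call $b$ *safe* for $N$ clients if $\sum_{t\ge0}\eta_t\|\nabla\mathcal L(\mathbf x_t)\|^2<\infty$ in every run of (1) that satisfies (2) and Assumption 1 below, in any dimension. We seek the critical load

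$$b^*(N)=\sup\{b:\ b\text{ is safe for }N\text{ clients}\}.$$

## III. Convergence Analysis

**Assumption 1.** Each $\nabla\mathcal L_n$ is $\beta$-Lipschitz, and $\mathcal L^*=\inf\mathcal L>-\infty$. We write $\Delta=\mathcal L(\mathbf x_0)-\mathcal L^*$.

For sequences indexed by $0\le t<T$, let $\langle u,v\rangle_\eta=\sum_t\eta_t\langle u_t,v_t\rangle$, with norm $\|\cdot\|_\eta$. For a nonnegative sequence $v$, let $v^*$ be its non-increasing rearrangement on $(0,\infty)$. It takes each value $v_t$ on an interval of length $\eta_t$ and vanishes beyond $H_T$. The first lemma is a weighted form of the maximal theorem of [17].

**Lemma 1.** *Let $v\ge0$ and $F(r)=\int_0^rv^*$. For $\eta_t>0$, let*

$$M_t=\max_{0\le s\le t}\frac{\sum_{i=s}^t\eta_iv_i}{\sum_{i=s}^t\eta_i}.$$

*Then $M^*(r)\le F(r)/r$ for all $r>0$, and $\|M\|_\eta\le2\|v\|_\eta$.*

*Proof.* See Appendix A. □

**Theorem 1.** *Let Assumption 1 hold, let the gradients be exact, and let (2) hold with $b\le1/2$. Put $\theta=\beta\sup_t\eta_t>0$. Then*

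$$\sum_{t\ge0}\eta_t\|\nabla\mathcal L(\mathbf x_t)\|^2\le(1+2b)\Big(1+\frac{\theta}{2-4b+\theta}\Big)\Delta\le4\Delta.\tag{4}$$

*Proof.* See Appendix B. □

To turn (4) into a rate, we need a lower bound on $H_T$. Let $z_1\le\dots\le z_T$ be the sorted values of $1+\bar\tau_t$ for $t<T$, and define $\Theta_T=\min_j Tz_j/j$.

**Corollary 1.** *On every schedule, rule (3) gives $H_T\ge bT/(\beta\Theta_T)$, and $\Theta_T\le2(1+\tau_{\rm avg})$. Hence, under Assumption 1, with exact gradients and $b=1/2$,*

$$\min_{t<T}\|\nabla\mathcal L(\mathbf x_t)\|^2\le\frac{8\beta\Delta\Theta_T}{T}\le\frac{16\beta\Delta(1+\tau_{\rm avg})}{T}.\tag{5}$$

*Proof.* See Appendix B. □

**Remark 1.** The convexity assumption of [1] enters its proof through the PL inequality $\|\nabla\mathcal L\|^2\ge2\mu(\mathcal L-\mathcal L^*)$. Under this inequality, (5) bounds the smallest loss gap by $8\beta\Delta(1+\tau_{\rm avg})/(\mu T)$. This tends to zero whenever $\tau_{\rm avg}=o(T)$.

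**Remark 2.** The counter in [1, eq. (41)] is reset at each upload, so it omits the time a gradient spends in flight. Its average still controls $\tau_{\rm avg}$. Let one client's uploads cut the $T$ rounds into gaps of lengths $q_0,q_1,\dots$, and put $q_{-1}=1$. The counter sums to $\frac12\sum_iq_i(q_i-1)$, and in gap $i$ the staleness exceeds it by $q_{i-1}-1$. Since $\sum_iq_iq_{i-1}\le\sum_iq_i^2$, the average $\tau_{\rm avg}$ is at most three times the average of the counter.

We next allow mini-batch noise.

**Assumption 2.** The schedule and the learning rates are fixed independently of the mini-batches. The gradient computed by client $n$ at $\mathbf x_s$ is $\nabla\mathcal L_n(\mathbf x_s)+\boldsymbol\xi_{n,s}$. Given all noise terms with index below $s$, the vectors $\boldsymbol\xi_{n,s}$ are independent across clients, with mean zero and second moment at most $\varsigma^2$.

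**Theorem 2.** *If Assumptions 1 and 2 hold, (2) holds with $b\le1/5$, and $H_T>0$, then*

$$\frac1{H_T}\sum_{t<T}\eta_t\,\mathbb E\|\nabla\mathcal L(\mathbf x_t)\|^2\le\frac{16\Delta}{H_T}+\frac{16b\varsigma^2}{N}+152\,b^2\varsigma^2.\tag{6}$$

*Proof.* See Appendix C. □

Let $\rho=\beta\Delta\Theta_T/T$. With rule (3) and $b=\min\{1/5,\sqrt{N\rho}/\varsigma,(\rho/\varsigma^2)^{1/3}\}$, the right-hand side of (6) is

$$\mathcal O\big(\rho+\varsigma\sqrt{\rho/N}+(\varsigma\rho)^{2/3}\big).$$

Unlike (5), this tuning needs an estimate of $\rho$ and $\varsigma$. The term that dominates as $\rho\to0$ is that of [6], with $\tau_{\max}$ replaced by $\Theta_T$.

## IV. The Critical Staleness Load

### A. Safe Loads for $N$ Clients

With finitely many clients, (2) forces $\ell_{n,t}\le Nb/\beta$. This limits the range of time scales in a run and slightly reduces the constant $2$ of Lemma 1. For $v\ge0$, define

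$$P_t=\frac1N\sum_{n=1}^N\sum_{s=t-\tau_{n,t}}^t\eta_sv_s.\tag{7}$$

**Lemma 2.** *For large $N$ there are numbers $\nu_N$, with $1/\nu_N=1/2+(2\pi^2+o(1))/\ln^2N$, such that (2) implies $\beta\langle P,v\rangle_\eta\le b\,\nu_N\|v\|_\eta^2$ for all $T$ and all $v\ge0$.*

*Proof.* See Appendix D. □

### B. A Divergent Schedule

**Theorem 3.** *For every $\varepsilon>0$ there is $N_0$ with the following property. Let $N\ge N_0$, and let a constant learning rate $\eta$ and a number $\bar\tau$ satisfy*

$$\frac1{\ln^3N}\le\eta\beta\le2,\qquad \eta\beta\bar\tau\ge\frac12+\frac{2\pi^2+\varepsilon}{\ln^2N}.$$

*Then there is a periodic schedule such that, in every round, $\bar\tau_t\le\bar\tau$ and all but $N/\ln^3N$ clients upload a gradient of the current model. On this schedule, with exact gradients, the following hold.*

1. *There are losses on $\mathbb R$, with bounded gradients and satisfying Assumption 1, and a starting point for which $\mathcal L(x_t)\to+\infty$ and $\mathcal L'(x_t)\not\to0$.*
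2. *There are losses on $\mathbb R^2$, satisfying Assumption 1 and with $\mathcal L$ satisfying the PL inequality for some $\mu>0$, and a starting point for which $\inf_t\mathcal L(\mathbf x_t)>\mathcal L^*$.*

*Proof.* See Appendices E and F. □

The mechanism is as follows. A small group of clients falls silent, and a fraction of about $\bar\tau/t$ of all clients is still silent $t$ rounds later. If their losses have curvature $\beta$ and the model has moved a distance $y$, their cache errors push it forward by $\eta\beta\bar\tau y/t$ per round. Along the path $y=\sqrt t$, the motion needs only $y/(2t)$ per round. When $\eta\beta\bar\tau>1/2$, the surplus carries the model uphill, and it does so on each of about $\ln N$ time scales.

**Remark 3.** For $0<p<1$, Hölder's inequality gives $\frac1N\sum_n\tau_{n,t}^p\le\bar\tau^p(\ln N)^{-3(1-p)}$ on this schedule. Thus any fixed learning rate $\eta\le2/\beta$ can diverge while the $p$-th moment of the staleness is arbitrarily small. For non-convex losses, the second moment used in [1] can be lowered to the first and no further. A synchronous degree close to $N$ does not ensure stability either.

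### C. Optimality

**Theorem 4.** *We have $b^*(N)\ge1/2$ for every $N$, and*

$$b^*(N)=\frac12+\frac{2\pi^2+o(1)}{\ln^2N}\qquad(N\to\infty).$$

*The same expansion holds if the global loss is also required to satisfy the PL inequality for some $\mu>0$.*

*Proof.* See Appendix G. □

The factor $1+2b$ in (4) is also sharp for small $\theta$. Let $W(\eta,\bar\tau)$ be the supremum of $\Delta^{-1}\sum_{t\ge0}\|\nabla\mathcal L(\mathbf x_t)\|^2$ over all $N$ and all runs with exact gradients, constant rate $\eta$, $\bar\tau_t\le\bar\tau$, and losses satisfying Assumption 1 with $\Delta>0$.

**Proposition 1.** *Let $\eta,\bar\tau>0$. Then $W(\eta,\bar\tau)\ge1/\eta+2\beta\bar\tau$, and $W(\eta,\bar\tau)=\infty$ if $\eta\beta\bar\tau>1/2$. Moreover,*

$$4\beta\bar\tau\le\inf_{\eta>0}W(\eta,\bar\tau)\le(4+o(1))\beta\bar\tau\qquad(\bar\tau\to\infty).$$

*Proof.* See Appendix G. □

## V. A Numerical Example

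The values below come from the formulas, not from simulation. Take $N=50$ clients, of which 49 upload in every round and one uploads every 50 rounds. Then $\tau_{\max}=98$ and $\bar\tau_t\le1.96$. The condition of [5] requires $\eta<1/(98.5\beta)$, whereas Theorem 1 allows $\eta=1/(5.92\beta)$, which is more than 16 times larger.

With $N$ clients and one straggler of period $N$, the rule of [7] accumulates at most $1/\beta$ in any $N$ consecutive rounds. Rule (3) with $b=1/2$ accumulates at least $T/(6\beta)$ in $T$ rounds, a gain of order $N$. When all clients are equally stale, our sufficient learning rate is about half that of [5].

## VI. Conclusion

For smooth non-convex losses and one local step, the stability of gradient calibration is guaranteed by a bound on the mean staleness across clients. With exact gradients, the critical load is $1/2+(2\pi^2+o(1))/\ln^2N$, and capping the load gives a rate set by the staleness averaged over clients and rounds. The expansion is asymptotic and does not give $b^*(N)$ for small $N$. We do not determine the sharp constant for convex local losses or for several local steps.

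## Appendix

### A. Proof of Lemma 1

Discard the rounds with $\eta_t=0$. Suppose that $M^*(r)>\alpha\ge0$. Then the rounds with $M_t>\alpha$ have total weight at least $r$.

Take the last such round $t$ and an interval $[s,t]$ on which the weighted average of $v$ exceeds $\alpha$. Repeat among the rounds before $s$. This covers all rounds with $M_t>\alpha$ by disjoint intervals of total weight $r'\ge r$, on whose union the average of $v$ exceeds $\alpha$. Hence $F(r')>\alpha r'$. Since $F(r)/r$ is non-increasing, $F(r)/r>\alpha$, which proves the first claim.

The second claim follows from Hardy's inequality $\int_0^\infty(F(r)/r)^2dr\le4\int_0^\infty(v^*)^2$ [18]. □

### B. Proofs of Theorem 1 and Corollary 1

Fix $T$. Put $\mathbf g_t=\nabla\mathcal L(\mathbf x_t)$, $\mathbf e_t=\mathbf g_t-\mathbf d_t$ and $v_t=\|\mathbf d_t\|$. By smoothness, $\|\mathbf e_t\|\le\frac\beta N\sum_n\|\mathbf x_t-\mathbf x_{t-\tau_{n,t}}\|$. Thus (2) and (7) give, for $\eta_t>0$,

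$$\|\mathbf e_t\|+\beta\eta_tv_t\le\beta P_t\le bM_t.\tag{8}$$

Let $A=\langle\mathbf g,\mathbf d\rangle_\eta$ and $Q=\beta\sum_t\eta_t^2v_t^2\le\theta\|v\|_\eta^2$. Summing the descent inequality of a $\beta$-smooth function gives

$$A-Q/2\le\Delta.\tag{9}$$

By (8) and Lemma 1,

$$A\ge\|v\|_\eta^2-\beta\langle P,v\rangle_\eta+Q\ge(1-2b)\|v\|_\eta^2+Q.\tag{10}$$

For $b\le1/2$, this yields $Q\le\theta A/(1-2b+\theta)$. Then (9) gives

$$A\le\Big(1+\frac{\theta}{2-4b+\theta}\Big)\Delta .$$

Also $\|\mathbf e\|_\eta\le2b\|\mathbf d\|_\eta$ by (8) and Lemma 1. Therefore

$$(1+2b)A-\|\mathbf g\|_\eta^2=2b\|\mathbf d\|_\eta^2-(1-2b)\langle\mathbf d,\mathbf e\rangle_\eta-\|\mathbf e\|_\eta^2\ge0 .$$

Letting $T\to\infty$ proves (4).

For Corollary 1, apply Lemma 1 with unit weights to the sequence $(\eta_t)_{t<T}$, and call its maximal function $\tilde M$. Under rule (3), every round satisfies

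$$\frac b\beta\le\frac1N\sum_n\ell_{n,t}\le(1+\bar\tau_t)\tilde M_t .$$

So at least $j$ rounds have $\tilde M_t\ge b/(\beta z_j)$. Lemma 1 gives $b/(\beta z_j)\le H_T/j$ for every $j$, that is, $H_T\ge bT/(\beta\Theta_T)$. Averaging $z_j\ge j\Theta_T/T$ over $j$ gives $1+\tau_{\rm avg}\ge\Theta_T/2$. Dividing (4) by $H_T$ proves (5). □

### C. Proof of Theorem 2

Let $\gamma=b/\beta$. Keep $\mathbf d_t$ for the noise-free average in (1) and $\mathbf g_t$ for $\nabla\mathcal L(\mathbf x_t)$. In this proof, $\|\cdot\|_\eta^2$ includes the expectation.

Let $\omega_{n,s}$ be the sum of $\eta_t$ over the rounds $t<T$ with $t-\tau_{n,t}=s$. Expanding the squares and using (2),

$$\sum_{n,s}\omega_{n,s}^2\le2\sum_{n,t}\eta_t\ell_{n,t}\le2N\gamma H_T.\tag{11}$$

Define $\mathbf y_0=\mathbf x_0$ and $\mathbf y_{t+1}=\mathbf y_t-\eta_t\mathbf d_t-\frac1N\sum_n\omega_{n,t}\boldsymbol\xi_{n,t}$. Then

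$$\mathbf x_t-\mathbf y_t=\frac1N\sum_n\ \sum_{t\le i<T:\ i-\tau_{n,i}<t}\eta_i\,\boldsymbol\xi_{n,i-\tau_{n,i}} .$$

Let $r_{n,t}$ be the total weight of the inner sum. If $i$ is its last index with $\eta_i>0$, then $r_{n,t}\le\ell_{n,i}\le N\gamma$. Moreover,

$$\sum_{n,t}\eta_tr_{n,t}\le\sum_{n,i}\eta_i\ell_{n,i}\le N\gamma H_T .$$

Distinct noise terms are orthogonal in expectation, so

$$\|\mathbf x-\mathbf y\|_\eta^2\le\frac{\varsigma^2}{N^2}\sum_{n,t}\eta_tr_{n,t}^2\le\gamma^2\varsigma^2H_T .$$

Put $S=b\varsigma\sqrt{H_T}$. The last bound gives $\|\nabla\mathcal L(\mathbf y)-\mathbf g\|_\eta\le S$.

The noisy update direction has norm at most $\|\mathbf d\|_\eta+\varsigma\sqrt{H_T}$. Applying (8) and Lemma 1 on each sample path, with $v_t$ the length of that direction, gives

$$\|\mathbf g-\mathbf d\|_\eta\le2b\|\mathbf d\|_\eta+2S.\tag{12}$$

Both $\mathbf y_t$ and $\mathbf d_t$ are determined by the noise terms with index below $t$. The descent inequality along $\mathbf y_t$, together with (11) and $\beta\eta_t\le b$, therefore gives

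$$\|\mathbf d\|_\eta^2-\|\mathbf d\|_\eta\big(2b\|\mathbf d\|_\eta+3S\big)-\frac b2\|\mathbf d\|_\eta^2\le\Delta+\frac{b\varsigma^2H_T}{N}.$$

For $b\le1/5$, the left-hand side is at least $\frac14\|\mathbf d\|_\eta^2-9S^2$. By (12), $\|\mathbf g\|_\eta^2\le4\|\mathbf d\|_\eta^2+8S^2$. Combining these bounds proves (6). □

### D. Proof of Lemma 2

Discard the rounds with $\eta_t=0$, and rescale the weights so that $b/\beta=1$. Then $\eta_t\le1$, $\frac1N\sum_n\ell_{n,t}\le1$, and $\ell_{n,t}\le N$. Set

$$\lambda=\ln N,\quad U=N\lambda^3,\quad r_0=\lambda^{-6},\quad r_1=U+N+1,\quad \Lambda=\ln(r_1/r_0)=(1+o(1))\lambda .$$

*1) Localization.* For $z\in\mathbb R$, let

$$I_z=\{t:z<H_{t+1}\le z+U\},\qquad J_z=\{t:z-N<H_{t+1}\le z+U\}.$$

For $t\in I_z$, the sum $P_t$ involves only rounds in $J_z$. The total weight of $J_z$ is at most $r_1$. We prove below that

$$\sum_{t\in I_z}\eta_tv_tP_t\le\nu'\sum_{t\in J_z}\eta_tv_t^2,\qquad \nu'=\lambda^{-3}+\Big(\frac12+\frac{2\pi^2}{(\Lambda+8)^2}\Big)^{-1}.\tag{13}$$

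Integrating (13) over $z$ gives the lemma with $\nu_N=(1+\lambda^{-3})\nu'$.

*2) Rearrangement.* Restrict $v$ to $J_z$ and normalize it so that $\|v\|_\eta=1$. For $t\in I_z$, we have $P_t\le M_t$. The Cauchy–Schwarz inequality also gives $P_t\le\frac1N\sum_n\sqrt{\ell_{n,t}}\le1$. By Lemma 1 and the rearrangement inequality $\int fg\le\int f^*g^*$ [18],

$$\sum_{t\in I_z}\eta_tv_tP_t\le F(r_0)+\int_{r_0}^{r_1}\frac{F'(r)F(r)}{r}\,dr,\qquad F(r_0)\le\sqrt{r_0}=\lambda^{-3}.\tag{14}$$

*3) Logarithmic time.* Write $F(r)=\sqrt r\,\phi(u)$ with $u=\ln(r/r_0)\in[0,\Lambda]$. Then $F'(r)=r^{-1/2}(\phi'+\phi/2)$. Define

$$Z=\int_0^\Lambda\phi^2+\phi(\Lambda)^2,\qquad E=\int_0^\Lambda\phi'^2+\frac{\phi(0)^2+\phi(\Lambda)^2}{4}.$$

The integral in (14) equals $\int_0^\Lambda\phi(\phi'+\phi/2)$, which is at most $Z/2$. Since $\int_0^{r_0}F'^2\ge\phi(0)^2$, the normalization gives

$$1\ge\phi(0)^2+\int_0^\Lambda(\phi'+\phi/2)^2\ge E+Z/4 .$$

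Extend $\phi$ linearly so that it vanishes at $-4$ and at $\Lambda+4$. The extension has $\int\phi'^2=E$ and $\int\phi^2\ge Z$. Wirtinger's inequality [18] states that $\int\phi'^2\ge(\pi/l)^2\int\phi^2$ for a function vanishing at both ends of an interval of length $l$. Hence $E\ge\pi^2Z/(\Lambda+8)^2$, and

$$\frac Z2\le\Big(\frac12+\frac{2\pi^2}{(\Lambda+8)^2}\Big)^{-1}.$$

This proves (13). □

### E. Proof of Theorem 3, Part 1

Let $\lambda=\ln N$, $\theta=\eta\beta$ and $a=\theta\bar\tau$. By decreasing $\bar\tau$ if necessary, we may assume $a\le1$. Steps 1–4 use only $\theta\in[\lambda^{-3},2]$ and $0<a\le1$. They carry a sign $\sigma\in\{1,-1\}$, because Appendix G needs $\sigma=-1$. Throughout, $N$ is large and all constants in $\mathcal O(\cdot)$ are absolute.

*1) The trajectory.* Set

$$m=\lceil\lambda^6\rceil,\qquad R=\lfloor N/m\rfloor,\qquad \Lambda=\ln(R/m)=(1+o(1))\lambda .$$

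For $u\in[0,\Lambda]$ and $r\in[m,R]$, define

$$\phi(u)=4+\frac\Lambda\pi\sin\frac{\pi u}{\Lambda},\qquad Y(r)=\sqrt r\,\phi\big(\ln(r/m)\big).$$

We have $Y'=r^{-1/2}(\phi'+\phi/2)$ and $Y''=r^{-3/2}(\phi''-\phi/4)$. Since $\phi\ge4$ and $|\phi'|,|\phi''|\le1$,

$$Y'(r)\ge\frac{Y(r)}{4r}>0,\qquad |Y''(r)|\le\frac{2Y'(r)}{r}.\tag{15}$$

Let $v_k=Y(k+1)-Y(k)$ for $m\le k<R$. Then $v_m\sim3/\sqrt m$ and $v_{R-1}\sim1/\sqrt R$. For $k\ge R$, let $v_k=\min\{(1+1/m)v_{k-1},v_m\}$, and let $R'$ be the first $k\ge R$ with $v_k=v_m$.

Put $y_m=0$, $y_{k+1}=y_k+v_k$, and $X=y_{R'}$. By (15) and a geometric sum,

$$|v_{k+1}-v_k|=\mathcal O(v_k/m),\qquad y_k=\mathcal O(kv_k)\ \text{ for }k<R,\qquad \sum_{k=R}^{R'-1}v_k^2=\mathcal O(1).\tag{16}$$

Divide the rounds into cycles $j=0,1,\dots$ of length $R'-m$, and label the rounds of each cycle by $k=m,\dots,R'-1$. We will arrange that the model equals $jX+y_k$ in round $k$ of cycle $j$.

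*2) The schedule.* Let

$$w(r)=\max\{0,1/r-1/R\},\qquad n_k=\lfloor N\bar\tau w(k)\rfloor .$$

Then $n_k$ is non-increasing, $n_R=0$, and $n_m\le N/(\theta m)\le N/\lambda^3$.

Fix two disjoint groups of $n_m$ clients. The first group straggles in even cycles and the second in odd cycles. For $i\le n_{m+1}$, let $k_i=\max\{k:n_k\ge i\}$. The $i$-th member of the straggling group is silent in the rounds $m<k<k_i$. Apart from these silences, every client uploads in every round.

In round $k$ with $m<k<R$, there are $n_{k+1}$ silent clients, whose cached gradients were computed at the model of round $m$. Another $n_k-n_{k+1}$ clients deliver gradients computed at the model of round $m+1$. All other gradients are current, as are all gradients in the remaining rounds of the cycle. Hence $\bar\tau_t\le kn_k/N\le\bar\tau$, and the schedule has the stated properties.

*3) The losses.* Let $h$ be a $2X$-periodic $C^1$ function with $h''=(-1)^j\sigma\beta$ on $(jX,(j+1)X)$. It is obtained by taking $h'(0)=-\sigma\beta X/2$.

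Give the loss $h$ to the first group, $-h$ to the second, and $\frac{N}{N-2n_m}f$ to every other client. The function $f$ is defined below, and the global loss equals $f$.

The straggling group always has curvature $\sigma\beta$ on the interval being traversed. Along the prescribed trajectory, the cache error $e_k$ (true gradient minus cached average) is therefore the same in all cycles and does not depend on $f$. By step 2, $\sigma e_k$ lies between $\beta n_{k+1}y_k/N$ and $\beta n_ky_k/N$. For $k<R$, both $n_k/N$ and $n_{k+1}/N$ equal $\bar\tau w(k)+\mathcal O(\bar\tau/k^2+1/N)$. Using (16) and $R\le N/m$, we obtain

$$\eta e_k=\sigma a\,w(k)y_k+\mathcal O(v_k/m).\tag{17}$$

Also $e_k=0$ for $k=m$ and for $k\ge R$.

Define $f'(y_k)=g_k:=e_k-v_k/\eta$ for $m\le k\le R'$, and interpolate linearly. Since $g_{R'}=g_m$, we can extend $f'$ with period $X$ on $[0,\infty)$. On $(-\infty,0)$, set $f'=g_m<0$.

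By (16), $w(k)y_k$ changes by $\mathcal O(v_k/m)$ from one round to the next. Together with (16) and (17), this gives

$$\eta|g_{k+1}-g_k|=\mathcal O(v_k/m).\tag{18}$$

So $f'$ has Lipschitz constant $\mathcal O(1/(\eta m))=\mathcal O(\beta/\lambda^3)$. All local losses are thus $\beta$-smooth with bounded gradients.

The update (1) moves the model by $-\eta(g_k-e_k)=v_k$. By induction, the run started at $0$ follows the prescribed trajectory exactly.

*4) The change of the loss over a cycle.* Let $\Phi=\int_0^\Lambda\phi^2$. Then $\Phi\ge\Lambda^3/(2\pi^2)$ and $\Phi=\mathcal O(\Lambda^3)$. Since $\phi(0)=\phi(\Lambda)=4$ and $\int_0^\Lambda\phi'^2=\Lambda/2$,

$$\int_m^RY'^2\,dr=\frac\Phi4+\frac\Lambda2,\qquad \int_m^R\frac{YY'}{r}\,dr=\frac\Phi2 .$$

Replacing $Y/r$ by $w(r)(Y-Y(m))$ lowers the second integral by at most

$$\frac{Y(R)^2}{2R}+Y(m)\int_m^R\frac{Y'}{r}\,dr\le8+4\int_0^\infty e^{-u/2}\Big(3+\frac u2\Big)du=40 .$$

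By (15), replacing the integrals by sums costs $\mathcal O(\Lambda^3/m)=\mathcal O(1)$. With the last bound in (16), the sums over one cycle satisfy

$$\sum_kv_k^2=\frac\Phi4+\frac\Lambda2+\mathcal O(1),\qquad \sum_kw(k)y_kv_k=\frac\Phi2+\mathcal O(1).\tag{19}$$

Let $D=f(X)-f(0)=\sum_kv_k(g_k+g_{k+1})/2$. From (17)–(19),

$$\eta D=\sum_k\eta g_kv_k+\mathcal O(1)=\frac{2\sigma a-1}{4}\,\Phi-\frac\Lambda2+\mathcal O(1).\tag{20}$$

*5) Divergence.* Take $\sigma=1$. Since $a\ge1/2+(2\pi^2+\varepsilon)/\lambda^2$, (20) gives

$$\eta D\ge\frac\Lambda2\Big[\Big(1+\frac{\varepsilon}{2\pi^2}\Big)\frac{\Lambda^2}{\lambda^2}-1\Big]-\mathcal O(1).$$

This is positive for $N\ge N_0(\varepsilon)$. Then $f$ is bounded below, and the global loss rises by $D$ in every cycle. The gradient equals $g_m\ne0$ at the start of every cycle. □

### F. Proof of Theorem 3, Part 2

Keep the construction with $\sigma=1$, but now extend $f'$ periodically to all of $\mathbb R$. Let $c=\sqrt{D/(\eta(R'-m))}$, and define

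$$u(x,z)=f(x)+cz,\qquad \bar u(x,z)=Dx/X+cz .$$

The difference $u-\bar u$ is bounded. Let $x_t$ be the trajectory of Appendix E, and let $z_t=z_0-\eta ct$. Over a cycle, $cz_t$ falls by exactly $D$. Hence $u$ and $\bar u$ are periodic along $(x_t,z_t)$.

For $B>0$, let $\Psi(u)$ equal $0$ for $u\le0$, $u^2/(2B)$ for $0\le u\le B$, and $u-B/2$ for $u\ge B$. Choose $z_0$ so that $u>B$ along the trajectory. Then choose $B'>0$ so that $\bar u<B'$ along it. Put

$$q=\max\{0,\bar u-B'\},\qquad \mathcal L=\Psi(u)+\frac{q^2}{2B}.$$

The two groups keep the losses $\pm h(x)$, and every other client receives $\frac{N}{N-2n_m}\mathcal L$.

The Lipschitz constant of $\nabla\mathcal L$ exceeds that of $f'$ by at most $(\sup\|\nabla u\|^2+\|\nabla\bar u\|^2)/B$. So all local losses are $\beta$-smooth for large $B$.

Along the trajectory, $\nabla\mathcal L=(f'(x_t),c)$, and the stale losses do not depend on $z$. The run therefore follows $(x_t,z_t)$. On it $\mathcal L>B/2$, whereas $\mathcal L^*=0$.

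It remains to check the PL inequality. We have $\partial_z\mathcal L=c(\Psi'(u)+q/B)$.

- If $u\le B$, then $\mathcal L=\frac B2\big(\Psi'(u)^2+(q/B)^2\big)\le\frac{B}{2c^2}(\partial_z\mathcal L)^2$.
- If $u>B$, then $\Psi'(u)=1$ and $\Psi(u)\le\sup|u-\bar u|+B'+q$. So $\mathcal L$ is at most a constant times $(1+q/B)^2=(\partial_z\mathcal L/c)^2$.

Thus the PL inequality holds on $\mathbb R^2$ for some $\mu>0$. □

### G. Proofs of Theorem 4 and Proposition 1

Theorem 1 gives $b^*(N)\ge1/2$. Inequalities (8) and (9) and the first inequality in (10) hold for every $b$. With Lemma 2, they give

$$(1-b\nu_N)\|v\|_\eta^2\le\Delta,\qquad \|\mathbf g\|_\eta\le(1+2b)\|v\|_\eta$$

for every $T$. So every $b<1/\nu_N$ is safe.

Conversely, apply Theorem 3 with $\eta\beta=1/\ln^3N$ and equality in the condition on $\bar\tau$. Both resulting runs have $\sum_t\eta\|\nabla\mathcal L(\mathbf x_t)\|^2=\infty$, and the second has a PL global loss. Their load is at most

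$$\eta\beta(1+\bar\tau)=\frac12+\frac{2\pi^2+\varepsilon}{\ln^2N}+\frac1{\ln^3N}.$$

Since $\varepsilon$ is arbitrary, Theorem 4 follows.

For Proposition 1, let $a=\eta\beta\bar\tau$. If $\eta\beta>2$, synchronous gradient descent diverges on $\beta x^2/2$, so $W=\infty$. If $\eta\beta\le2$ and $a>1/2$, Theorem 3 with large $N$ gives $W=\infty$.

In the remaining case, run one cycle of Appendix E with $\sigma=-1$, so that all $g_k<0$. Beyond $X$, let $f'$ rise to zero with slope $\beta/2$ and then stay at zero. This lowers $f$ by a further $g_m^2/\beta=\mathcal O(1/\eta)$. By (19) and (20), as $N\to\infty$,

$$\eta\Delta\sim-\sum_k\eta g_kv_k\sim\frac{(1+2a)\Phi}{4},\qquad \sum_kv_k^2\sim\frac\Phi4 .$$

The Cauchy–Schwarz inequality gives $\sum_k(\eta g_k)^2\ge(1+2a-o(1))\,\eta\Delta$. Hence $W\ge(1+2a)/\eta=1/\eta+2\beta\bar\tau$, which is at least $4\beta\bar\tau$ because $a\le1/2$.

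For the upper bound, take $\bar\tau>4$, $b=1/2-\bar\tau^{-1/2}$ and $\eta=b/(\beta(1+\bar\tau))$. Then $\theta\le1/\bar\tau$, and (4) gives $W\le2(1+\bar\tau^{-1/2}/4)/\eta=(4+o(1))\beta\bar\tau$. □
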